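# Undecidability and noncomputable smoothing bounds for the weak Mangasarian–Fromovitz condition in seven or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing augmented Lagrangian method of Xu, Ye and Zhang relies on a weak version of the generalized Mangasarian–Fromovitz constraint qualification (GMFCQ), which depends on the smoothing and on the iterates. We ask whether a gradient consistent smoothing can be chosen so that this condition holds along every sequence of iterates. We consider one rational, positively homogeneous, piecewise linear equation in a fixed number $n\ge7$ of variables, with Lipschitz and error bound constants at most 2. We show that the existence of such a smoothing is undecidable. We then construct constraints of bit size at most $N$ that have such a smoothing, but only at a noncomputable cost. For every computable $b$ and all large $N$, any $C^1$ approximation with uniform error $1/\rho$ has a nearly feasible point with gradient norm at most $1/b(N)$, provided that its gradient is $b(N)\rho$-Lipschitz or that it is defined by a semialgebraic formula of length at most $b(N)$.

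**Key words.** Nonsmooth optimization, smoothing function, augmented Lagrangian method, constraint qualification, error bound, undecidability.

## 1 Introduction

We study smoothing methods for the problem
$$
{\rm (P)}\qquad \min\ f(x)\quad\text{s.t.}\quad h(x)=0,
$$
where $h:\mathbb R^n\to\mathbb R$ is piecewise linear. The method of Xu, Ye and Zhang [22] replaces $h$ by smooth functions $h_\rho$ and lets $\rho\uparrow\infty$. For smooth $f$, it computes approximate stationary points of
$$
G^{\bar\lambda,c}_\rho(x):=f(x)+\bar\lambda h_\rho(x)+\frac c2h_\rho(x)^2
$$
and takes $\bar\lambda+ch_\rho(x)$ as the new multiplier.

The analysis in [22] uses the weak GMFCQ (WGMFCQ) introduced in [21]. For (P), the GMFCQ at $\bar x$ says that $0\notin\partial h(\bar x)$. The WGMFCQ only forbids the smoothed gradients from tending to zero along the iterates. It can therefore hold when the GMFCQ fails, but it is not a condition on the data. A natural improvement would be to choose the smoothing so that the WGMFCQ is guaranteed in advance, under a checkable hypothesis. Calmness, whose role is left open in [22], is one candidate.

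For smooth constraints a corresponding program has been completed. Andreani, Haeser, Schuverdt and Secchin [2] obtained bounded multipliers under relaxed quasinormality. Andreani, Haeser, Prado and Secchin [1] showed that, for constraints with locally Lipschitz gradients, the error bound is the weakest constraint qualification that guarantees bounded multipliers. For polynomial data this condition is decidable. Lower bounds on the cost of smoothing are given in [11, 12, 18]. They describe growth with the dimension, which we keep fixed.

We show that the program cannot be completed for nonsmooth constraints. Fix $n\ge7$, and consider rational, positively homogeneous, piecewise linear functions $h$ with Lipschitz and error bound constants at most 2 and with $0\notin\partial h(x)$ for $x\ne0$.

- No algorithm decides whether some gradient consistent smoothing of $h$ satisfies the WGMFCQ along all sequences tending to the origin (Theorem 3.1). Equivalently, none decides whether some such smoothing guarantees bounded multipliers there.
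- Even when such a smoothing exists, the lower bound on its gradients may have to be smaller than every positive computable function of the size of $h$. This holds for all smoothings whose normalized curvature or semialgebraic formula length is computably bounded. It also holds for the output of any fixed smoothing algorithm over any computably bounded range of integers $\rho$ (Theorem 3.2).

The closest earlier work is topological. The idea of turning Novikov's theorem on the unrecognizability of spheres [19] into noncomputable quantitative bounds is due to Nabutovsky [14], who applied it to isotopies of thick hyperspheres. Grunert, Kühnel and Rote [7] proved undecidability results for regular points in piecewise linear Morse theory. Critical points of smooth approximations were studied by King [10]. Our contribution is the reduction to smoothing of constraints. It requires calm instances, a gradient consistent smoothing in the positive case, and an obstruction that applies to all uniform approximations.

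Our results concern guarantees that hold for all sequences of iterates. They do not say that a particular run of gradient descent visits the bad points, and they make no claim about penalty parameters. We leave open the case $n\le6$, and whether the lower bound holds with no restriction on the smoothing.

Section 2 gives a necessary condition and a sufficient condition for the WGMFCQ to hold along all sequences. Section 3 proves the two theorems. Section 4 applies them to the multipliers and the stopping test of the method.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B_r$ is the closed ball of radius $r$ about the origin, and $S^{n-1}$ is the unit sphere. We write $\partial h$ for the Clarke generalized gradient [6] and co for the convex hull. *Homogeneous* means positively homogeneous of degree one. A space is *acyclic* if it has the integral homology of a point.

## 2 Constraint qualifications

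We first fix the class of constraints.

**Definition 2.1** An *instance* is a function $h:\mathbb R^n\to\mathbb R$ given by an expression built from rational linear forms by max and min. Its *size* is the bit length of the expression. It is *well posed* if it takes both signs, is 2-Lipschitz, and satisfies
$$
\operatorname{dist}(x,h^{-1}(0))\le2|h(x)|\quad\text{for all }x,\qquad 0\notin\partial h(x)\quad\text{for all }x\ne0. \tag{2.1}
$$

Thus a well posed constraint is calm, and the GMFCQ can fail only at the origin.

**Definition 2.2** [22] A family of $C^1$ functions $\{h_\rho:\rho>0\}$ is a *smoothing* of $h$ if $h_\rho\to h$ locally uniformly as $\rho\uparrow\infty$. It is *gradient consistent* if, for every $x$, the set of limits of $\nabla h_{\rho_j}(x_j)$ with $x_j\to x$ and $\rho_j\uparrow\infty$ is a nonempty subset of $\partial h(x)$.

For a single equation, or a single active inequality, the WGMFCQ says that the limits of this kind taken along the iterates are nonzero. We require this of every sequence.

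**Definition 2.3** A gradient consistent smoothing is *qualifying* if the WGMFCQ holds at the origin for all $x_j\to0$ and $\rho_j\uparrow\infty$. Equivalently, there are $\delta,r>0$ such that
$$
\|\nabla h_\rho(x)\|\ge\delta\quad\text{for all }x\in B_r\text{ and all large }\rho. \tag{2.2}
$$

This is exactly the property that guarantees bounded multipliers.

**Proposition 2.1** *A gradient consistent smoothing of a well posed instance is qualifying if and only if the following holds for every $f\in C^1$. Whenever $x_j\to0$, $\rho_j\uparrow\infty$, $c_j>0$, $\{\bar\lambda_j\}$ is bounded and $\nabla G_{\rho_j}^{\bar\lambda_j,c_j}(x_j)\to0$, the multipliers $\lambda_j:=\bar\lambda_j+c_jh_{\rho_j}(x_j)$ are bounded.*

**Proof.** The gradient in question is $\nabla f(x_j)+\lambda_j\nabla h_{\rho_j}(x_j)$, so (2.2) bounds $\lambda_j$.

Conversely, suppose that $x_j\to0$ and $\nabla h_{\rho_j}(x_j)\to0$. We may assume that $h_{\rho_j}(x_j)\ne0$. Indeed, if $h_{\rho_j}$ vanishes near $x_j$, replace $x_j$ by a nearest point in the closure of $\{h_{\rho_j}\ne0\}$. The gradient vanishes at this point. These points tend to zero, because $h$ has nonzero values arbitrarily near the origin. An arbitrarily small perturbation now makes $h_{\rho_j}(x_j)$ nonzero.

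Choose $M_j\to\infty$ with $M_j\nabla h_{\rho_j}(x_j)\to0$. Then $f=0$, $\bar\lambda_j=0$ and $c_j=M_j/|h_{\rho_j}(x_j)|$ give $|\lambda_j|=M_j$. ∎

The necessary condition comes from the usual deformation argument of critical point theory, with explicit constants.

**Lemma 2.1** *Let $h$ be homogeneous and 2-Lipschitz, let $k\ge1$, and let $\gamma:[0,1]\to\{h\le-3\}\cap B_R$ be a loop. Put $B:=B_{R+7k}$. Suppose that $H\in C^1(\mathbb R^n)$ satisfies*
$$
|H-h|\le1\ \text{ on }B,\qquad \|\nabla H\|\ge1/k\ \text{ on }B\cap\{|H|\le3\}.
$$
*Then $\gamma$ is freely homotopic to a constant in $\{h\le-1\}$.*

*If moreover $\gamma$ is Lipschitz, $|H-h|\le1$ on $\mathbb R^n$ and $\nabla H$ is $k$-Lipschitz, then the homotopy can be chosen on $[0,1]^2$ with Lipschitz constant at most*
$$
\Lambda:=6k+e^{18k^3}(\operatorname{Lip}\gamma+2R). \tag{2.3}
$$

**Proof.** Approximate $\frac32\nabla H/\|\nabla H\|^2$ uniformly on the compact set $B\cap\{|H|\le3\}$. This gives a smooth vector field $Y$ with $\|Y\|\le2k$ and $\nabla H^TY\ge1$ on that set. Put
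$$
X:=-\theta(H)Y,\qquad \theta(s):=\min\{1,\max\{0,3-|s|\}\},
$$
and let $\Phi_t$ be the flow of $X$. Trajectories starting in $B_R$ stay in $B$ for $0\le t\le3$. Along them $H$ does not increase, and it decreases at rate at least one while $|H|\le2$. Define
$$
\Psi(\tau,s):=\begin{cases}\Phi_{6s}(\gamma(\tau)),&0\le s\le\frac12,\\ \Phi_3\big((2-2s)\gamma(\tau)\big),&\frac12\le s\le1.\end{cases}
$$
In the first case the starting point has $H\le-2$. In the second it has $h\le0$, hence $H\le1$. In both cases $H(\Psi)\le-2$, and so $h(\Psi)\le-1$.

Under the additional assumptions, for every unit vector $d$,
$$
\nabla H(x)^Td\le H(x+d)-H(x)+k/2\le4+k/2\le5k.
$$
Now take $Y:=J(\nabla H)$ instead, where $J(v):=v/\max\{\|v\|^2,k^{-2}\}$. The map $J$ is $k^2$-Lipschitz and bounded by $k$. Hence $\|X\|\le k$ and $\operatorname{Lip}X\le5k^2+k^3\le6k^3$. Gronwall's inequality gives $\operatorname{Lip}\Phi_t\le e^{18k^3}$ for $0\le t\le3$, which yields (2.3). ∎

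**Corollary 2.1** *If a well posed instance $h$ has a smoothing satisfying (2.2), then every loop in $\{h<0\}$ is null-homotopic in $\{h<0\}$.*

**Proof.** Dilate the loop so that it lies in $\{h\le-3\}$. Put $e_\rho:=\rho^{-1}+\max_{B_r}|h_\rho-h|$, which tends to zero. For large $\rho$, Lemma 2.1 applies to $H(x):=h_\rho(e_\rho x)/e_\rho$ with $k=\max\{1,1/\delta\}$. ∎

To state the sufficient condition, we compare $h$ with a function that is smooth away from the origin.

**Definition 2.4** A homogeneous function $u$, of class $C^\infty$ on $\mathbb R^n\setminus\{0\}$, is a *guide* for $h$ if
$$
v^T\nabla u(x)>0\quad\text{for all }x\ne0\text{ and }v\in\partial h(x). \tag{2.4}
$$
We write $A(u):=\{\omega\in S^{n-1}:u(\omega)\le0\}$.

At a zero of $u$ on the sphere, $\nabla u$ is nonzero, and it is tangent to the sphere by Euler's identity. Hence $A(u)$ is a compact smooth manifold with boundary.

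**Lemma 2.2** *If $u$ is a guide for a well posed instance $h$, then $\{h<0\}$ is homotopy equivalent to $A(u)$.*

**Proof.** The flow of $-\|x\|\nabla u(x)$ is complete on $\mathbb R^n\setminus\{0\}$. By (2.4), homogeneity and compactness, both $h$ and $u$ decrease along it at rate at least $c\|x\|$ for some $c>0$. Thus $\Omega:=\{h<0\}$ and $\Omega':=\{u<0\}$ are forward invariant.

Trajectories from a compact subset of either set stay uniformly away from the origin. They therefore enter $\Omega\cap\Omega'$ within a uniform time. It follows that the inclusions of $\Omega\cap\Omega'$ in $\Omega$ and in $\Omega'$ are weak homotopy equivalences. Since the sets are open, they are homotopy equivalences. Finally, $\Omega'$ is homeomorphic to $\operatorname{int}A(u)\times(0,\infty)$. ∎

**Lemma 2.3** *Let $n\ge2$, and let $u$ be a guide for a well posed instance $h$. If $A(u)$ is diffeomorphic to a closed ball, then $h$ has a qualifying smoothing. It can be chosen so that, for some $\delta>0$ and all large $\rho$, the gradient $\nabla h_\rho$ is Lipschitz and*
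$$
|h_\rho-h|\le1/\rho,\qquad\|\nabla h_\rho\|\ge\delta\qquad\text{on }\mathbb R^n.
$$

**Proof.** *Step 1: removing the singularity of $u$.* By the disc theorem [8, Chapter 8], there is an isotopy $\psi_s$ of $S^{n-1}$ such that $\psi_0$ is the identity and $\psi_1$ maps $\{\omega_n\le0\}$ onto $A(u)$. Every convex combination of $u\circ\psi_1$ and $\omega_n$ vanishes exactly on the equator and has positive normal derivative there.

Joining these two deformations gives a smooth path of functions $u_s$ on the sphere, from $u_0=\omega_n$ to $u_1=u$, each having zero as a regular value. By compactness, $u_s^2+\|\nabla_Su_s\|^2\ge c^2$ for some $c>0$, where $\nabla_S$ is the spherical gradient.

Let $s(r)\in[0,1]$ be smooth, equal to 0 near $r=0$ and to 1 for $r\ge1/2$. We can make $\sup r|s'(r)|$ as small as we wish by letting $s$ vary slowly with $\ln r$. The function $U(r\omega):=ru_{s(r)}(\omega)$ equals $x_n$ near the origin and $u$ outside $B_{1/2}$. Its gradient is
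$$
\nabla U=u_s\,\omega+\nabla_Su_s+rs'(r)\frac{\partial u_s}{\partial s}\,\omega .
$$
So $\nabla U$ is bounded, and we can arrange that $\|\nabla U\|\ge c/2$.

*Step 2: placing the gradients in $K:=\partial h(0)$.* By homogeneity, $\partial h(x)\subseteq K$ for all $x$. We construct a smooth function $w$, agreeing with a homogeneous function outside $B_{1/2}$, such that
$$
\nabla w(\mathbb R^n)\subseteq K,\qquad\inf\|\nabla w\|>0,\qquad 0\notin\operatorname{co}\big(\{\nabla w(\omega)\}\cup\partial h(\omega)\big)\quad(\omega\in S^{n-1}). \tag{2.5}
$$
If $0\in\operatorname{int}K$, take $w:=\varepsilon U$ with $\varepsilon>0$ small and use (2.4).

Otherwise there is $d\ne0$ with $v^Td\ge0$ on $K$. We may assume that $p^Td>0$ for some $p\in K$. Indeed, if there is no such $p$, then $h$ is invariant under translation along $d$. In that case $K=\partial h(d)$ does not contain zero, and we replace $d$ by a strictly separating vector.

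Take $w(x):=p^Tx$. If $tp+(1-t)v=0$ with $t\in[0,1]$ and $v\in\partial h(\omega)$, then pairing with $d$ gives $t=0$. Hence $v=0$, contrary to (2.1). This proves (2.5).

*Step 3: joining $w$ to a mollification of $h$.* For $\rho\ge2$, let $m_\rho$ be the convolution of $h$ with a smooth probability density supported in $B_{\rho^{-3}}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put
$$
\chi_\rho(x):=\chi\!\left(\frac{\ln(\rho^2\|x\|)}{\ln\rho}\right),\qquad
h_\rho(x):=\chi_\rho(x)m_\rho(x)+(1-\chi_\rho(x))\rho^{-2}w(\rho^2x),
$$
with $\chi_\rho(0):=0$. For $\rho<2$ put $h_\rho:=h_2$. These functions have Lipschitz gradients, and $\sup|h_\rho-h|=O(1/\rho)$.

On the annulus $\rho^{-2}\le\|x\|\le\rho^{-1}$, both functions being joined are $O(\|x\|)$, while $\|\nabla\chi_\rho\|=O(1/(\|x\|\ln\rho))$. Therefore, uniformly on $\mathbb R^n$,
$$
\nabla h_\rho(x)=\chi_\rho(x)\nabla m_\rho(x)+(1-\chi_\rho(x))\nabla w(\rho^2x)+O(1/\ln\rho). \tag{2.6}
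$$
Both gradients on the right lie in $K$, which gives gradient consistency at the origin. Near any other point $h_\rho=m_\rho$ for large $\rho$, and mollification is gradient consistent [17, Theorem 9.67].

Suppose that $\nabla h_{\rho_j}(x_j)\to0$ for some $x_j\in\mathbb R^n$ and $\rho_j\uparrow\infty$. Since $\inf\|\nabla w\|>0$, we have $\|x_j\|>\rho_j^{-2}$ for large $j$. Pass to a subsequence with $\omega_j:=x_j/\|x_j\|\to\omega$. By homogeneity, $\nabla m_{\rho_j}(x_j)$ is an average of gradients of $h$ at points within $1/\rho_j$ of $\omega_j$. Its limit points therefore lie in $\partial h(\omega)$. Also $\nabla w(\rho_j^2x_j)\to\nabla w(\omega)$. Now (2.6) contradicts (2.5).

Hence $\|\nabla h_\rho\|\ge\delta$ on $\mathbb R^n$ for some $\delta>0$ and all large $\rho$. Replacing $\rho$ by a constant multiple gives the stated accuracy. ∎

## 3 Lower bounds for smoothing

In this section $n\ge7$ is fixed. Turing machines have two tape symbols and start on a blank tape. We use the following known results.

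**(F1)** (Novikov; see [19, Section 10] and [5].) There is an algorithm that assigns to each Turing machine $T$ a finite presentation of a group $\Gamma_T$ with $H_1(\Gamma_T;\mathbb Z)=H_2(\Gamma_T;\mathbb Z)=0$, such that $\Gamma_T$ is trivial if and only if $T$ halts.

**(F2)** (Kervaire [9, Theorems 1 and 3].) For $d\ge5$, every finitely presented group with $H_1=H_2=0$ is the fundamental group of a smooth homology $d$-sphere. After connected sum with a suitable homotopy sphere, this manifold bounds a compact contractible smooth manifold.

**(F3)** (Consequences of Smale's h-cobordism theorem; see [13].) In dimension at least six, a compact contractible smooth manifold with simply connected boundary is diffeomorphic to a ball. In the same dimensions, the connected sum of a homotopy sphere and its mirror image is diffeomorphic to the standard sphere.

**(F4)** (See [3].) First-order sentences over the ordered field $\mathbb R$ with rational coefficients are decidable. Triangulations of compact semialgebraic sets defined over $\mathbb Q$ are computable.

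**(F5)** (Radó [16].) Let $\mathrm{BB}(m)$ be the longest running time of a halting machine with at most $m$ states. For every computable $t:\mathbb N\to\mathbb N$, we have $\mathrm{BB}(m)>t(m)$ for all large $m$.

We need two lemmas. The first shows that well posedness places no restriction on the region $A(u)$.

**Lemma 3.1** *Let $A\subset S^{n-1}$ be a compact smooth $(n-1)$-dimensional submanifold with nonempty boundary. There are a well posed instance $h$ and a rational polynomial $P$ such that $u_P(x):=\|x\|P(x/\|x\|)$ is a guide for $h$ and $A(u_P)$ is diffeomorphic to $A$.*

**Proof.** Let $Z$ be the cone over the boundary of $A$. Let $d$ be the signed distance to $Z$, negative over the interior of $A$. It is homogeneous and 1-Lipschitz. On a conic neighbourhood of $Z\setminus\{0\}$ it is smooth with unit gradient.

Averaging $d(Qx)$ over rotations $Q$ near the identity, with a smooth density, gives homogeneous 1-Lipschitz functions that are smooth off the origin and approximate $d$ uniformly on the sphere. Join a sufficiently close one to $d$ by a fixed cutoff that depends only on $x/\|x\|$. We obtain a homogeneous function $u$, smooth off the origin, with
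$$
u=d\ \text{ near }Z\setminus\{0\},\qquad|u-d|\le|d|/4,\qquad\|\nabla u\|\le3/2.
$$
Then $A(u)=A$. Also $\nabla u\ne0$ off the origin, by Euler's identity where $u\ne0$.

*Piecewise linear approximation.* For every $\eta>0$ there is an instance $h$ such that $h-u$ is $\eta$-Lipschitz. To see this, give the boundary of $[-1,1]^n$ the standard Kuhn triangulation with grid spacing $1/m$. Assign to each vertex a rational value within $m^{-2}$ of $u$, and extend linearly over the cone on each simplex.

A maximal simplex in a facet $x_i=\pm1$ has an edge in each coordinate direction $l\ne i$. The gradient $p$ of the corresponding linear piece therefore satisfies $p_l=\partial u/\partial x_l+O(1/m)$ for $l\ne i$. Euler's identity at a vertex gives the same estimate for $p_i$. The resulting function is a max-min expression in its linear pieces [15].

*Well posedness.* For small $\eta$, the function $h$ is 2-Lipschitz, takes both signs, and has $u$ as a guide. In particular $0\notin\partial h(x)$ for $x\ne0$. It remains to prove the error bound, and by homogeneity we may take $\|x\|=1$.

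Fix $s\in(0,1)$ so small that, whenever $\|x\|=1$ and $|d(x)|\le s$, we have $u=d$ and $\|\nabla u-\nabla u(x)\|\le1/8$ on $x+B_{4s}$. Take $\eta\le s/8$.

If $|d(x)|\le s$, then $|h(x)|\le2s$, and $h$ has slope at least $3/4$ in the unit direction $\nabla u(x)$ on $x+B_{4s}$. So $h$ has a zero within $\frac43|h(x)|$ of $x$.

If $|d(x)|>s$, let $y\in Z$ be nearest to $x$. Then $\|y\|\le1$ and $|h(y)|\le\eta$. By the first case and homogeneity, $h$ has a zero within $2\eta$ of $y$. Hence
$$
\operatorname{dist}(x,h^{-1}(0))\le|d(x)|+2\eta\le\tfrac32|d(x)|-2\eta\le2|h(x)|.
$$

Finally, approximate $u$ in $C^1(S^{n-1})$ by a rational polynomial $P$. Both (2.4) and the diffeomorphism type of a regular sublevel set persist under small $C^1$ perturbations. ∎

**Lemma 3.2** *There is an algorithm that assigns to each Turing machine $T$ a well posed instance $h_T$ on $\mathbb R^n$ such that:*

*(i) $\{h_T<0\}$ is connected and has fundamental group $\Gamma_T$;*

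*(ii) if $T$ halts, then $h_T$ has a qualifying smoothing as in Lemma 2.3.*

**Proof.** By (F1) and (F2), there is a homology $(n-2)$-sphere $M$ with fundamental group $\Gamma_T$ that bounds a contractible manifold $W$. The double of $W$ is a homotopy $(n-1)$-sphere. Form its connected sum with its mirror image, away from $M$. By (F3), this embeds $M\times[0,1]$ in $S^{n-1}$.

Let $\Delta$ be $M$ with an open ball removed, and let $A$ be $\Delta\times[0,1]$ with its corners rounded. Then
$$
A\text{ is acyclic},\quad\pi_1(A)\cong\Gamma_T,\quad\partial A\text{ is connected},\quad\pi_1(\partial A)\cong\Gamma_T*\Gamma_T. \tag{3.1}
$$
Here $\partial A$ is the boundary of $A$, which is the double of $\Delta$. By Lemma 3.1, there is a pair $(h,P)$ such that $h$ is well posed, $u_P$ is a guide for $h$, and $A(u_P)$ satisfies (3.1).

Such a pair can be found by exhaustive search. The set $\partial h(x)$ is the convex hull of the gradients of those linear pieces that agree with $h$ on an open set having $x$ in its closure. So well posedness and (2.4) are first-order conditions, and are decidable by (F4). From triangulations of $A(u_P)$ and its boundary, we can compute their homology and presentations of their fundamental groups. An isomorphism between finitely presented groups, if one exists, is found by enumerating Tietze transformations.

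Run these checks on all pairs $(h,P)$ in parallel, and let $h_T$ come from the first pair that succeeds. Lemma 2.2 gives (i). If $T$ halts, then by (3.1) the manifold $A(u_P)$ is contractible and has simply connected boundary. It is a ball by (F3), and Lemma 2.3 gives (ii). ∎

**Theorem 3.1** *For each $n\ge7$, no algorithm decides whether a well posed instance on $\mathbb R^n$ has a qualifying smoothing.*

**Proof.** By Lemma 3.2 and Corollary 2.1, $h_T$ has a qualifying smoothing if and only if $T$ halts. ∎

We now turn to instances that do have a qualifying smoothing. We measure the cost of an approximation $H$ with error $1/\rho$ in three ways.

The first is the normalized curvature $\operatorname{Lip}(\nabla H)/\rho$, which is the usual product of smoothness and accuracy [4].

The second is the *formula length*. This is the least number of symbols in a first-order formula over the ordered field $\mathbb R$ that defines the graph of $H$. Arbitrary real constants are allowed, and each constant or variable counts as one symbol. Compositions of the CHKS and uniform smoothing functions used in [22] have formula length bounded independently of $\rho$.

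For the third, a *smoothing algorithm* takes a well posed instance $h$ and a positive integer $\rho$. It computes, in the sense of computable analysis [20], a $C^1$ function $H$ with $\sup|H-h|\le1/\rho$, together with $\nabla H$. No limit is placed on its running time. Gaussian convolution and log-sum-exp smoothing give examples.

**Theorem 3.2** *Fix $n\ge7$. There are well posed instances $h^N$ on $\mathbb R^n$ of size at most $N$, defined for all large $N$, with the following properties.*

*(a) Each $h^N$ has a qualifying smoothing as in Lemma 2.3.*

*(b) Fix a computable function $b$ with positive integer values and a smoothing algorithm $\mathcal A$. For every sufficiently large $N$ there is a constant $C$ for which the following holds. Let $\rho>0$ and $H\in C^1(\mathbb R^n)$ satisfy $\sup|H-h^N|\le1/\rho$ and at least one of these conditions:*

- *(i) $\nabla H$ is $b(N)\rho$-Lipschitz;*
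- *(ii) $H$ has formula length at most $b(N)$;*
- *(iii) $\rho$ is an integer, $\rho\le b(N)$, and $H$ is the output of $\mathcal A$ on $(h^N,\rho)$.*

*Then there is a point $x$ with*
$$
\|x\|\le C/\rho,\qquad|H(x)|\le4/\rho,\qquad\|\nabla H(x)\|\le1/b(N). \tag{3.2}
$$

**Proof.** *Step 1: generators.* Given $T$, compute a rational triangulation of the boundary of $[-1,1]^n$ on whose simplices $h_T$ is affine. The set $\{h_T<0\}$ deformation retracts onto the subcomplex spanned by the vertices where $h_T<0$. To see this, project radially and then shrink the barycentric weights of the other vertices to zero.

We can therefore compute finitely many rational polygonal loops that generate $\pi_1(\{h_T<0\})$. Dilate them into $\{h_T\le-3\}$, parametrize each with equal time on its edges, and compute an integer $R$ such that they lie in $B_R$. By Lemma 3.2,
$$
\text{if all these loops are null-homotopic in }\{h_T<0\},\text{ then }T\text{ halts}. \tag{3.3}
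$$

For a positive integer $k$, put $C:=R+14k$. Call $(H,\rho)$ a *$k$-exception* for $T$ if it satisfies the hypotheses of (b) but has no point satisfying (3.2), with $h_T$ and $k$ in place of $h^N$ and $b(N)$. The rescaled function $\tilde H(x):=\rho H(x/\rho)$ of a $k$-exception satisfies
$$
\sup|\tilde H-h_T|\le1,\qquad\|\nabla\tilde H\|>1/k\ \text{ on }B_C\cap\{|\tilde H|\le4\}. \tag{3.4}
$$

*Step 2: three tests.* For each of (i)–(iii) we give a test on $(T,k)$ that always terminates. It accepts if a $k$-exception of that type exists, and it accepts only if $T$ halts.

For type (i), consider one of the loops $\gamma$ and the number $\Lambda$ in (2.3). Compute an integer $q\ge3\Lambda$ divisible by the number of edges of $\gamma$. Triangulate $[0,1]^2$ by halving the squares of the $q\times q$ grid. Ask whether $\gamma$ has a free homotopy to a constant in $\{h_T<0\}$ that is affine on each triangle. This is a first-order question about the images of the vertices, so it is decidable. Accept if the answer is yes for every loop. Acceptance implies halting by (3.3).

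If a $k$-exception of type (i) exists, then $\nabla\tilde H$ is $k$-Lipschitz. Lemma 2.1 gives a $\Lambda$-Lipschitz homotopy in $\{h_T\le-1\}$. On its piecewise affine interpolant, $h_T\le-1+2\sqrt2\Lambda/q<0$. So the test accepts.

For type (ii), there are only finitely many formulas with at most $k$ symbols, up to the names of variables and the values of constants. For each of them, ask whether there are values of the constants and of $\rho$ for which it defines a $k$-exception. Being the graph of a $C^1$ function is a first-order property, so this is decidable by (F4). Accept if some answer is yes. Acceptance implies halting by (3.4), Lemma 2.1 and (3.3).

For type (iii), run $\mathcal A$ on $(h_T,\rho)$ for $\rho=1,\dots,k$. For each output, compute
$$
\mu:=\min_{x\in B_C}\max\{k\|\nabla\tilde H(x)\|,\ |\tilde H(x)|-3\}
$$
with error at most $1/8$. This is possible because minima of computable functions on such balls are computable [20]. Accept if some computed value exceeds $3/4$. A $k$-exception has $\mu>1$, so it causes acceptance. Conversely, acceptance gives $\mu>1/2$ for some output. Then $\|\nabla\tilde H\|\ge1/(2k)$ on $B_C\cap\{|\tilde H|\le3\}$. Lemma 2.1, with $2k$ in place of $k$, and (3.3) show that $T$ halts.

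*Step 3: the instances.* Choose a strictly increasing computable function $\ell$ such that $h_T$ has size at most $\ell(m)$ whenever $T$ has at most $m$ states. Let $T_m$ be a machine with at most $m$ states that halts after $\mathrm{BB}(m)$ steps. Set
$$
h^N:=h_{T_m}\quad\text{for }\ell(m)\le N<\ell(m+1).
$$
This choice does not depend on $b$ or $\mathcal A$, and (a) follows from Lemma 3.2.

Consider the machines $T$ with at most $m$ states for which some test accepts $(T,b(N))$ for some $N$ with $\ell(m)\le N<\ell(m+1)$. This finite list is computable from $m$, and all its members halt. Their longest running time $t(m)$, taken to be zero for an empty list, is therefore computable.

By (F5), $\mathrm{BB}(m)>t(m)$ for all large $m$, so $T_m$ is not on the list. Hence $T_m$ has no $b(N)$-exception for any $N$ in this range. This proves (b). ∎

The GMFCQ, error bounds and metric regularity can all be expressed by first-order sentences about $h$. Theorem 3.1, Proposition 2.1 and (F4) show that no condition of this kind can play the role that the error bound plays in [1].

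**Corollary 3.1** *Let $n\ge7$. No first-order sentence over the ordered field $\mathbb R$, with rational coefficients and a function symbol for $h$, characterizes the well posed instances on $\mathbb R^n$ for which some gradient consistent smoothing guarantees bounded multipliers in the sense of Proposition 2.1.*

## 4 Applications and examples

We first compare Theorem 3.2 with the situation under the GMFCQ. We then interpret it for the augmented Lagrangian subproblems.

**Example 4.1 (The cost under the GMFCQ)** Let $h$ be a well posed instance of size at most $N$ with $0\notin\partial h(0)$. Let $H$ be its convolution with a standard mollifier supported in $B_{1/(2\rho)}$. Then $\sup|H-h|\le1/\rho$, and $\nabla H$ is $C_n\rho$-Lipschitz, where $C_n$ depends only on $n$.

All gradients of $H$ lie in the rational polytope $\partial h(0)$. The squared distance from this polytope to the origin is a ratio of Gram determinants formed from at most $n$ of its vertices. For fixed $n$, it follows that
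$$
\|\nabla H(x)\|\ge2^{-O(N)}\quad\text{for all }x.
$$
So an exponential bound suffices under the GMFCQ. If $n\ge7$ and we assume only that a qualifying smoothing exists, then by Theorem 3.2 no computable function bounds both the normalized curvature and $1/\inf\|\nabla H\|$.

In the next two examples, $h=h^N$ and $(H,\rho)$ are as in Theorem 3.2(b).

**Example 4.2 (Multipliers)** Let $f$ be 1-Lipschitz. By (2.1) and exact penalization [6, Proposition 2.4.3], every local solution of (P) locally minimizes $f+2|h|$. It is therefore stationary with a multiplier satisfying $|\lambda|\le2$.

Suppose that $H$ has no critical points, which is the favourable case. Perturbing the point in (3.2), we find $x$ with $H(x)\ne0$ and $\|\nabla H(x)\|\le2/b(N)$. Put
$$
\lambda:=\frac{\operatorname{sign}H(x)}{\|\nabla H(x)\|},\qquad c:=\frac{\lambda}{H(x)}>0,\qquad f(z):=-\lambda\nabla H(x)^Tz.
$$
This objective, which depends on $H$, is 1-Lipschitz. The point $x$ is exactly stationary for $f+\frac c2H^2$, and the multiplier update gives $|cH(x)|\ge b(N)/2$.

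**Example 4.3 (The stopping test)** Consider
$$
\min\ \tfrac12(t+1)^2\quad\text{s.t.}\quad h(x)-t^2=0.
$$
Stationarity requires $0\in\lambda\,\partial h(x)$ and $t+1-2\lambda t=0$. If $\lambda\ne0$, then $x=0$ by (2.1), and feasibility gives $t=0$. This contradicts the second equation. Thus every stationary point has $t=-1$ and is a global solution, with value zero.

Smooth the constraint by $H(x)-t^2$. Suppose that $b(N)\ge8$, put $\tau:=b(N)^{-1/3}$, and suppose that $\rho\ge8/\tau^2$. Take $x$ from (3.2) and $t=-\tau$. The constraint residual $r:=H(x)-\tau^2$ lies in $[-\frac32\tau^2,-\frac12\tau^2]$. Choose
$$
\bar\lambda:=0,\qquad\lambda:=-\frac{1-\tau}{2\tau},\qquad c:=\frac\lambda r>0.
$$
At $(x,t)$, the derivative of the augmented Lagrangian in $t$ vanishes. Its gradient in $x$ has norm $|\lambda|\,\|\nabla H(x)\|\le\tau^2/2$.

The practical stopping test in [22, Section 4] asks that this gradient and the residual be small. It is passed at $(x,-\tau)$ with both tolerances equal to $2b(N)^{-2/3}$. Yet this point has objective value at least $1/8$, and its distance from every stationary point is at least $1/2$.

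For the smoothing in Theorem 3.2(a) and large $\rho$, passing the test with tolerance $\epsilon$ forces $|\lambda|\le\epsilon/\delta$. Hence it forces $t\to-1$ as $\epsilon\to0$. A smoothing that makes the test reliable therefore exists. Under any of the restrictions (i)–(iii), however, no tolerance computable from the size of the instance is reliable for all these problems.
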